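# On Piecewise Linear Losses That Are Exactly Ranking-Calibrated for Hölder Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal ranking function under the pairwise hinge loss can have many ties, and the resulting inconsistency is usually attributed to the kink in the loss. This paper shows that for continuous problems the ties depend on the arithmetic relations among the kinks. We study averages of $K$ hinge losses with different margins. Suppose that the conditional probability $\eta(X)$ has a density that is bounded and Hölder continuous with given constants. We prove that finitely many margins, drawn at random or given by an explicit formula, make the loss exactly calibrated over this whole class of distributions. Every risk minimizer is free of ties, attains the Bayes AUC and determines $\eta$, and a square-root regret bound holds. By contrast, margins on a common lattice admit a suboptimal minimizer for every distribution in the class. If the density is only bounded, by a sufficiently large constant, the smallest worst-case AUC regret attainable with $K$ margins is $e^{-\Theta(K)}$. Any $K$ rationally independent margins with equal weights attain this order.

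**Keywords:** Bipartite ranking, Hinge loss, Polyhedral loss, Ranking calibration, RankSVM, Small divisors

## 1 Introduction

In bipartite ranking one seeks a real-valued function that scores positive instances above negative ones, and measures its quality by the area under the ROC curve (AUC). RankBoost (Freund et al. 2003), RankNet (Burges et al. 2005) and RankSVM (Herbrich et al. 2000, Joachims 2002) do so by minimizing a convex loss of the difference between two scores. The basic theoretical question is whether the minimizer recovers the best ordering, which is that of the likelihood ratio.

Uematsu and Lee (2017) and Gao and Zhou (2015) showed that it does when the loss is convex, non-increasing and differentiable, with negative slope at zero. Regret bounds are available for the exponential and logistic losses and for related proper losses (Agarwal 2014, Gao and Zhou 2015, Menon and Williamson 2016, Mao et al. 2025). The hinge loss behaves differently. Uematsu and Lee found that integer-valued functions come arbitrarily close to its minimal risk, even for two normal populations, and that the ties cost a fixed amount of AUC. They traced this granularity to the singular point of the loss and asked how the ties could be reduced.

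The theory of classification suggests that no piecewise linear loss can remove the ties. A kink maps a whole interval of conditional probabilities to one score (Bartlett and Tewari 2007), and a convex loss with finitely many linear pieces has a finite set of scores containing an optimal one for every conditional distribution (Finocchiaro et al. 2024). Accordingly, the calibrated versions of the hinge loss proposed by Gao and Zhou are all differentiable.

We show that this reasoning fails for pairwise ranking. Consider an average of $K$ hinge losses $(m_j-s)_+$, and let $\eta(X)=P(Y=1\mid X)$ have a bounded density. There are three regimes.

1. If the margins are $1/K,2/K,\dots,1$, then for every such distribution some minimizer has AUC regret of order at least $K^{-2}$ (Theorem 1).
2. If the margins are rationally independent and equally weighted, every minimizer has regret $e^{-\Omega(K)}$, however close together the margins are. When the bound on the density is large enough, no choice of $K$ margins improves on this order in the worst case (Theorem 2).
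3. If the density is also Hölder continuous, a finite number of suitable margins gives regret *exactly zero* (Theorems 3 and 4). One loss serves all distributions with a given density bound, Hölder exponent and Hölder constant. It can be chosen uniformly as close to the hinge loss as desired.

The third statement is the main result. To our knowledge, it is the first to show that a convex loss with finitely many linear pieces can recover a continuously distributed conditional probability over a nonparametric class. It also separates the pairwise approach from the pointwise one, since the same loss used for classification always has a minimizer with at most $2K$ values.

The mechanism is as follows. A tie at score $t$ can persist only if it is supported by ties at the scores $t\pm m_j$, which need support in turn. On a lattice these requirements close up. For incommensurate margins they spread over a dense set of scores, and we show that a Hölder density cannot sustain them.

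Section 2 gives the setting and the optimality conditions. Section 3 contains the theorems, and Section 4 relates them to earlier work. Section 5 applies them to two normal populations, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Bipartite ranking

### 2.1 Basic setting

Let $(X,Y)$ take values in $\mathcal X\times\{1,-1\}$, and put $\pi_\pm=P(Y=\pm1)$. The function $\eta(x)=P(Y=1\mid X=x)$ is a strictly increasing function of the likelihood ratio. For a measurable ranking function $f:\mathcal X\to\mathbb R$, write
$$Z=\eta(X),\qquad T=f(X).$$
A prime denotes an independent copy, so both $X$ and $X'$ follow the marginal distribution. We write $E[W;S]$ for $E[W I(S)]$.

The ranking risk under a loss $l$ is
$$R_l(f)=\frac{J(f)}{\pi_+\pi_-},\qquad J(f)=E[Z(1-Z')\,l(T-T')].$$
Its excess over the infimum among all measurable functions is denoted by $\Delta_l(f)$. The loss $I(s<0)+\frac12I(s=0)$ has risk $1-\mathrm{AUC}$. Its excess risk is the AUC regret, and symmetrizing in the pair gives
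$$\Delta_0(f)=\frac1{2\pi_+\pi_-}E\Big[|Z-Z'|\Big\{I\big((Z-Z')(T-T')<0\big)+\tfrac12I(T=T')\Big\}\Big].\tag{1}$$

A *$K$-margin loss* is a function
$$l(s)=\int(m-s)_+\,\mu(dm),\tag{2}$$
where $\mu$ is a probability measure on $K$ points of $(0,1]$, called the margins. Other positive margins reduce to this case by rescaling $f$. The hinge loss has the single margin $1$. From now on $l$ is of the form (2).

For $L\ge1$, let $\mathcal P(L)$ be the class of distributions, on any instance space, for which $Z$ has a density $p\le L$. This is a standard low-noise assumption in ranking (Clémençon et al. 2008). For $0<\alpha\le1$, let $\mathcal P(\alpha,L)$ be the subclass for which
$$|p(z)-p(z')|\le L|z-z'|^\alpha\qquad\text{for }z,z'\in[0,1].$$
Nothing is assumed about the smoothness of $\eta$ as a function of $x$.

If $W\ge0$ has a density bounded by $M$, then for every event $S$,
$$E[W;S]\ge P(S)^2/(2M).\tag{3}$$
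In particular, on $\mathcal P(L)$ both $\pi_+\pi_-$ and $E\min(Z,1-Z)$ are at least $1/(4L)$.

**Lemma 1.** *On $\mathcal P(L)$, for every $f$ and every non-decreasing $\vartheta:\mathbb R\to[0,1]$,*
$$\Delta_0(f)\le16L^2\,E(Z-\vartheta(T))^2.$$

*Proof.* Put $e=Z-\vartheta(T)$. If $(Z-Z')(T-T')\le0$, then $|Z-Z'|\le2\max(|e|,|e'|)$. Conditioning on $X$ gives $E[|Z-Z'|;\,|Z-Z'|\le2|e|]\le4L\,Ee^2$. The same holds for $e'$, and (1) gives the result. □

### 2.2 Optimal ranking function

Fix a distribution in $\mathcal P(L)$. If $T$ has median zero, then (3) and $l(s)\ge(-s)_+$ give
$$8L\,J(f)\ge\max\{E[(1-Z)T_+],\ E[Z(-T)_+]\}.\tag{4}$$
A minimizing sequence, centered at its medians, is therefore bounded in $L^1(Z(1-Z)\,dP)$. By the theorem of Komlós (1967), it has a subsequence whose Cesàro means converge almost surely to a finite limit. Convexity and Fatou's lemma show that the limit minimizes $J$. Thus minimizers exist.

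For any $f$, define
$$F_+(t)=E[Z;\,T\le t],\qquad F_-(t)=E[1-Z;\,T>t],$$
$$A(t)=\int F_-(t-m)\,\mu(dm),\qquad B(t)=\int F_+(t+m)\,\mu(dm),$$
$$D=A+B,\qquad\theta=B/D.$$
We have $1/(4L)\le F_++F_-\le D\le1$. The function $\theta$ is non-decreasing and right-continuous, and we call it the *link* of $f$. Since $(1-\theta)B=\theta A$, for $t<t'$,
$$D(t')\{\theta(t')-\theta(t)\}=(1-\theta(t))\{B(t')-B(t)\}+\theta(t)\{A(t)-A(t')\}.\tag{5}$$

For $\lambda\ge0$, call $f$ *$\lambda$-stationary* if $J(f)<\infty$ and $J(f+g)\ge J(f)-\lambda E|g(X)|$ for every integrable $g$. Minimizers are $0$-stationary. Let
$$H_+(z)=\int_0^zup(u)\,du,\qquad H_-(z)=\int_z^1(1-u)p(u)\,du.$$

**Lemma 2.** *On $\mathcal P(L)$, a $\lambda$-stationary $f$ satisfies:*

(i) *$\theta(T-)-4L\lambda\le Z\le\theta(T)+4L\lambda$ almost surely;*

(ii) *$|F_\pm(t)-H_\pm(\theta(t))|\le8L^2\lambda$ for all $t$;*

(iii) *$F_+(t+1)-F_+(t)\ge F_+(t)F_-(t)-\lambda$ for all $t$.*

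*Proof.* For measurable $S\subset\mathcal X$, the right derivative of $J(f+\epsilon I_S)$ at $\epsilon=0$ is
$$E\big[Z(1-Z')\{\mu([T-T',\infty))I(X\notin S,X'\in S)-\mu((T-T',\infty))I(X\in S,X'\notin S)\}\big].$$
Removing the restrictions $X\notin S$ and $X'\notin S$ adds $E[Z(1-Z')\mu(\{T-T'\});X,X'\in S]$, which is non-negative. Hence
$$E[(1-Z)B(T)-ZA(T);\,X\in S]\ge-\lambda P(X\in S).$$
The integrand equals $D(T)(\theta(T)-Z)$, and $S$ is arbitrary. This proves the upper bound in (i). The perturbation $f-\epsilon I_S$ gives the lower bound in the same way, with left limits.

By (i), the events $\{T\le t\}$ and $\{Z\le\theta(t)\}$ differ only where $|Z-\theta(t)|\le4L\lambda$. This gives (ii).

Finally, the right derivative of $J(f-\epsilon I(f>t))$ at zero is
$$E[Z(1-Z')\mu([T-T',\infty));\,T'\le t<T]-F_+(t)F_-(t).$$
It is at least $-\lambda$. Its first term is at most $E[Z;\,t<T\le t+1]$, because the margins are at most $1$. This gives (iii). □

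For a minimizer, (i) shows that a tie at score $t$ requires a jump of $\theta$ at $t$. The question is therefore whether $\theta$ is continuous.

## 3 Ranking with piecewise linear loss

### 3.1 Special case: margins on a lattice

The first theorem extends the granularity result of Uematsu and Lee (2017).

**Theorem 1.** *Suppose that all margins are multiples of $\delta>0$. For every distribution in $\mathcal P(L)$, there is a minimizer $f^*$ of $R_l$ with values in $\delta\mathbb Z$ and $\Delta_0(f^*)\ge c\,\delta^2$. The constant $c>0$ depends only on $L$.*

*Proof.* We use the standard device of rounding with a random shift. Let $f$ be a minimizer, let $U$ be uniform on $[0,1]$, and put $f_U=\delta\lfloor f/\delta+U\rfloor$. The difference $f_U(x)-f_U(x')$ has mean $f(x)-f(x')$ and takes at most two adjacent values in $\delta\mathbb Z$. The loss is affine between these values, so $E_UJ(f_U)=J(f)$. Hence some $f_U$ is a minimizer. Call it $f^*$.

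If the level sets of $f^*$ have probabilities $v_i$, then (1), and (3) applied to $|Z'-z|$, give
$$\Delta_0(f^*)\ge E[|Z-Z'|;\,T=T']\ge\frac1{4L}\sum_iv_i^3.\tag{6}$$
Center $f^*$ at a median. Since $J(f^*)\le J(0)\le1$, (3) and (4) give $P(|T|<256L^2)\ge1/2$. This range contains at most $513L^2/\delta$ levels, so the sum in (6) is at least $\frac18\{\delta/(513L^2)\}^2$. □

**Remark 1.** In classification, the conditional risk $zl(t)+(1-z)l(-t)$ attains its minimum at one of the points $\pm m_j$. By (6), for every choice of $K$ margins and every distribution in $\mathcal P(L)$, the classification risk has a minimizer with $\Delta_0\ge1/(16LK^2)$.

### 3.2 General margins and bounded densities

In the pairwise problem, the positions of the margins make an exponential difference.

**Theorem 2.**

(i) *Let $\mu$ be uniform on $K$ margins that are linearly independent over $\mathbb Q$. For every distribution in $\mathcal P(L)$, every minimizer $f^*$ of $R_l$ satisfies*
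$$\Delta_0(f^*)\le64L^2\cdot4^{-K/(64L^4)}.$$

(ii) *There is an absolute constant $L_0$ with the following property. For every $K$-margin loss, there is a distribution in $\mathcal P(L_0)$ under which every minimizer satisfies $\Delta_0(f^*)\ge10^{-6}\,4^{-K}$. This distribution belongs to $\mathcal P(\alpha,2^{\alpha K}L_0)$ for every $\alpha\in(0,1]$.*

*Proof of (i).* Let $j(t)=\theta(t)-\theta(t-)$, so that $\sum_tj(t)\le1$. Let $S_n$ be the random walk whose steps are uniform on the $2K$ points $\pm m_i$. Lemma 2(i) gives $P(T=t)\le Lj(t)$. Taking a left limit in (5),
$$j(t)\le4L\int\{P(T=t+m)+P(T=t-m)\}\,\mu(dm)\le8L^2\,E\,j(t+S_1).$$
Iterating, $j(t)\le(8L^2)^{2n}\max_xP(S_{2n}=x)$. By symmetry and the Cauchy–Schwarz inequality, the maximum is attained at $x=0$.

By rational independence, $S_{2n}=0$ requires that the steps can be matched in opposite pairs. So $P(S_{2n}=0)\le(2n-1)!!/(2K)^n\le(n/2K)^n$. With $n=\lfloor K/(64L^4)\rfloor$ we obtain $j\le2^{-n}$. Since $|Z-\theta(T)|\le j(T)$, Lemma 1 completes the proof. □

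Part (ii) is proved in the Appendix.

**Remark 2.** Part (ii) shows that no $K$-margin loss is calibrated on $\mathcal P(L_0)$. It also shows that calibration on $\mathcal P(\alpha,L)$ requires $K>\alpha^{-1}\log_2(L/L_0)$. Thus an assumption beyond boundedness is needed for exact calibration, and the number of margins must depend on the class.

### 3.3 Exact calibration for Hölder densities

We use two conditions on the margins. The first says that they are spread over $[0,1]$ at a coarse resolution $h_0$. The second excludes near-lattice structure at every finer scale.

**(S)** Every interval $I$ of length $|I|\ge h_0$ satisfies $\mu(I)\le b|I|$. If also $I\subset[0,1]$, then $\mu(I)\ge|I|/b$.

**(N)** For every $\xi\ge1/r$,
$$\int_{(0,r]}(1-\cos\xi m)\,\mu(dm)\ge c_0\,\xi^{-\alpha/16}.$$

**Theorem 3.** *Given $\alpha\in(0,1]$, $L\ge1$ and $b\ge2$, there is $r\in(0,1/2]$ with the following property. For every $c_0>0$, there are $h_0\in(0,r]$ and $C<\infty$ such that, if $\mu$ satisfies* (S) *and* (N), *then for every distribution in $\mathcal P(\alpha,L)$:*

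(i) *Every minimizer $f^*$ of $R_l$ has a $C$-Lipschitz link $\theta$, and*
$$\eta(X)=\theta(f^*(X))\quad\text{almost surely}.$$
*Consequently $P(f^*(X)=f^*(X'))=0$ and $\Delta_0(f^*)=0$.*

(ii) *Every measurable $f$ satisfies $\Delta_0(f)\le C\,\Delta_l(f)^{1/2}$.*

The next theorem shows that finitely many margins can meet both conditions.

**Theorem 4.** *Fix $\alpha\in(0,1]$ and $L\ge1$. Conclusions* (i) *and* (ii) *of Theorem 3 hold, simultaneously for all distributions in $\mathcal P(\alpha,L)$, in each of the following cases.*

(a) *The loss is*
$$l(s)=\frac1{dn}\sum_{k=0}^{d-1}\sum_{i=1}^n\Big(2^{-k/d}\,\frac in-s\Big)_+,$$
*where $d=1+\lceil32/\alpha\rceil$ and $n\ge n_0(\alpha,L)$.*

(b) *The loss is $l(s)=K^{-1}\sum_{j=1}^K(m_j-s)_+$, where the $m_j$ are drawn independently from a density on $[0,1]$ with values in $[2/b,b/2]$. In this case the conclusions hold with probability at least $1-C'e^{-c'K}$, where $C',c'>0$ depend only on $\alpha$, $L$ and $b$.*

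Both theorems are proved in the Appendix.

**Remark 3.** We have $\sup_s|l(s)-(1-s)_+|=\int(1-m)\,\mu(dm)$. Taking the density in (b) concentrated near $1$ shows that every uniform neighborhood of the hinge loss contains a piecewise linear convex loss calibrated on $\mathcal P(\alpha,L)$.

**Remark 4.** Moving each margin by at most $\epsilon$ changes every risk by at most $\epsilon$. By Theorem 3(ii), storing the margins to precision $\epsilon$ therefore costs a minimizer at most $C\sqrt{2\epsilon}$ in AUC. Reducing this error requires more digits, but no more margins.

### 3.4 Support vector ranking

Let $\mathcal F$ be a separable reproducing kernel Hilbert space with a measurable kernel bounded by $1$. Given independent samples $x_1,\dots,x_{n_+}$ and $x'_1,\dots,x'_{n_-}$ from the two categories, let $\hat f$ minimize
$$\frac1{n_+n_-}\sum_{i,j}l(f(x_i)-f(x_j'))+\gamma\|f\|_{\mathcal F}^2.$$
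This is the RankSVM quadratic program with $K$ margin constraints per pair in place of one. Put $n=\min(n_+,n_-)$ and $a(\gamma)=\inf_{f\in\mathcal F}\{\Delta_l(f)+\gamma\|f\|_{\mathcal F}^2\}$.

**Corollary 1.** *Fix a loss for which the conclusions of Theorem 3 hold. For every distribution in $\mathcal P(\alpha,L)$,*
$$E\,\Delta_0(\hat f)\le C\{a(\gamma)+4(n\gamma)^{-1/2}\}^{1/2}.$$
*If $\mathcal F$ is dense in $L^1(P_X)$, $\gamma\to0$ and $n\gamma\to\infty$, then $E\,\Delta_0(\hat f)\to0$.*

*Proof.* Comparison with $f=0$ gives $\|\hat f\|_{\mathcal F}\le\gamma^{-1/2}$. The empirical risk is an average of sample means, each over $n$ independent pairs, and $l$ is 1-Lipschitz. By symmetrization and contraction, the expected supremum over this ball of the true risk minus the empirical risk is at most $4(n\gamma)^{-1/2}$. Hence $E\Delta_l(\hat f)\le a(\gamma)+4(n\gamma)^{-1/2}$. Now apply Theorem 3(ii) and Jensen's inequality.

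Truncating $f$ at $\pm M$ gives a loss bounded by $l(0)+l(T-T')$. By dominated convergence, bounded functions approach the minimal risk. Since $R_l$ is Lipschitz on $L^1(P_X)$, density of $\mathcal F$ implies $a(\gamma)\to0$. □

## 4 Comments on related results

The calibration theorems of Uematsu and Lee (2017) and Gao and Zhou (2015) assume a differentiable loss. In our notation, this corresponds to a measure $\mu$ without atoms, which makes $A$, $B$ and $\theta$ continuous for *every* $f$. For a $K$-margin loss, the link of a general $f$ has jumps, and continuity has to be derived from optimality. The regret bounds of Gao and Zhou for the exponential and logistic losses have the same exponent as Theorem 3(ii), and they hold for all distributions. By Remark 2, no such distribution-free bound exists for a $K$-margin loss.

There is no conflict with the finiteness results of Finocchiaro et al. (2024). Those concern risks that are minimized separately at each instance. In pairwise ranking, an instance faces the loss averaged over the scores of all other instances. That average is differentiable whenever the scores have no atoms.

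The closest mathematical relatives of our results lie outside learning theory. Writing $(m-T+T')_+=\int I(T\le t+m,\ T'>t)\,dt$ and using Lemma 2(ii), a minimizer has
$$J(f^*)=\iint H_+(\theta(t+m))\,H_-(\theta(t))\,dt\,\mu(dm).$$
For one margin and a step function, this is the expression from which Uematsu and Lee derived a recurrence for the jump locations. In general it is an energy of Frenkel–Kontorova type on the group generated by the margins. The link plays the role of the hull function, and ties correspond to its gaps (Aubry and Le Daeron 1983, de la Llave and Valdinoci 2007).

The idea that Diophantine frequencies give a continuous hull function comes from KAM theory; see de la Llave (2008) and, for higher-dimensional lattices, He and You (2026). Su and Wang (2011) show that rough perturbations can create gaps, in the spirit of Theorem 2(ii). The cited KAM theorems concern periodic or quasi-periodic media and need considerably more smoothness than we assume. Here the density is only Hölder and may vanish, and the interaction degenerates in the tails. Our proof uses a ground-state substitution and the level-set method of De Giorgi (1957), one dyadic scale at a time.

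## 5 Illustration

Let the two categories be equally likely, with $X\sim N(\pm1,1)$ given $Y=\pm1$. For this example Uematsu and Lee (2017) computed a ranking error of about $0.0891$ for the optimal step functions under the hinge loss. The Bayes ranking error is about $0.0786$.

Here $z=\eta(x)=1/(1+e^{-2x})$. If $g$ is the marginal density of $X$, then
$$p(z)=2g(x)\cosh^2x,\qquad p'(z)=4\cosh^2x\,\frac d{dx}\{g(x)\cosh^2x\}.$$
Both functions are bounded, so the distribution lies in $\mathcal P(1,L)$ for some $L$.

With the margins $1/K,\dots,1$, Theorem 1 gives a suboptimal step-function minimizer for every $K$. Now take the loss of Theorem 4(a) with $d=33$ and a fixed, sufficiently large $n$. Every minimizer is then strictly increasing in $x$ outside a null set, and it attains the Bayes error $\Phi(-\sqrt2)$. The Gaussian kernel space is dense in $L^1(P_X)$, so Corollary 1 makes the corresponding support vector method consistent.

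## 6 Conclusion and discussion

When $\eta(X)$ has a Hölder density, the kinks of a pairwise loss need not cause ties. Commensurate margins always admit a granular minimizer, while finitely many well-spread, non-resonant margins exclude ties altogether. For merely bounded densities, ties cannot always be excluded, but their cost can be made exponentially small in the number of margins.

We have not optimized the constants, and the number of margins required by the proof is too large to be a practical recommendation. Its true order between Remark 2 and Theorem 4 remains open, as does the best exponent in Theorem 3(ii). We also do not know whether two margins can suffice for a pair of normal populations.

## Appendix

### Proof of Theorem 3

Constants $c$, $C$ and those in $O(\cdot)$ depend only on $\alpha$, $L$, $b$ and, from Step 5 on, $c_0$. In Steps 1–6 they do not depend on $h_0$, which we decrease finitely many times.

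In Steps 1–6, $f$ is $\lambda$-stationary with $0\le\lambda\le h_0^2$. The aim is to prove
$$|\theta(t)-\theta(t')|\le C\big(|t-t'|+\sqrt\lambda\big)\qquad\text{for all }t,t'.\tag{7}$$

We use the following consequence of Hölder continuity.

(∗) If an interval in $[0,1]$ has length at least $\beta$ and contains a point where $p\ge\beta$, then the integrals of $up(u)$ and $(1-u)p(u)$ over it are at least $c(\alpha,L,\beta)>0$.

**Step 1. The degenerate scores have little influence.** Let $\tilde\mu$ be the sum of $\mu$ and its reflection about zero. Define
$$q(t)=p(\theta(t)),\qquad\psi(t)=\min\{q(t),\theta(t),1-\theta(t)\},$$
$$k(t,t')=\theta(\max(t,t'))\{1-\theta(\min(t,t'))\},$$
and the positive operator
$$Qv(t)=\frac1{D(t)}\int k(t,t+s)\,q(t+s)\,v(t+s)\,\tilde\mu(ds).$$
Then $Q1\le8L^2$. We claim that there is $\kappa=\kappa(\alpha,L)>0$ with
$$Q\,I(\psi\le\kappa)\le\tfrac12\quad\text{everywhere}.\tag{8}$$

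Let $\beta=1/(32L^2)$ and $\kappa<\beta$. Fix $t$ and write $t'=t+s$. The steps $s$ with $k(t,t')q(t')\le1/(32L)$ contribute at most $1/4$. Every other step has $k(t,t')>\beta$ and $q(t')>\beta$. If it also has $\psi(t')\le\kappa$, then $\theta(t')\le\kappa$ or $\theta(t')\ge1-\kappa$.

In the first case, $k(t,t')>\beta$ forces $t>t'$ and $\theta(t)>\beta$. The interval $[0,\beta]$ contains the point $\theta(t')$, at which $p>\beta$. By (∗) and Lemma 2(ii), $F_+(t)\ge c_1=c_1(\alpha,L)>0$ once $h_0$ is small. Therefore
$$\kappa\ge\theta(t')\ge B(t')\ge c_1\,\mu([t-t',1]).$$
Applying this to the shortest such step shows that these steps have total mass at most $\kappa/c_1$.

In the second case, $t<t'$, $F_-(t)\ge c_1$ and $\kappa\ge A(t')\ge c_1\mu([t'-t,1])$, with the same conclusion. The two cases together contribute at most $8L^2\kappa/c_1$. This proves (8) for small $\kappa$.

**Step 2. Bounds at the coarse scale.** We have
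$$B(t+h)-B(t)=E[Z\,\mu([T-t-h,T-t))],$$
$$A(t)-A(t+h)=E[(1-Z)\,\mu((t-T,t+h-T])].$$
By (5) and (S),
$$\theta(t+h)-\theta(t)\le4Lbh\qquad\text{for }h\ge h_0.\tag{9}$$

Fix $r\in(0,1/2]$ with $L(16Lbr)^\alpha\le\kappa/2$, and take $h_0\le r$. This $r$ depends only on $\alpha$, $L$ and $b$. By (9), $\psi$ varies by at most $\kappa/2$ over distances up to $4r$.

Let $\mathcal C$ be the union of those intervals $[ir,(i+1)r)$, $i\in\mathbb Z$, that meet $\{\psi>\kappa\}$. We call them the *core intervals*. Let $\mathcal C'$ be the set of points within distance $2r$ of $\mathcal C$. Then $\psi\ge\kappa/2$ at every point $t$ within distance $r$ of $\mathcal C'$.

At such a point, (∗) and Lemma 2(ii) give $F_+(t)F_-(t)\ge c$. Also $F_+(t+h_0)-F_+(t)=O(h_0)$, by (9) and Lemma 2(ii). Thus (5), (S) and Lemma 2(iii) give, for small $h_0$,
$$\theta(t+h_0)-\theta(t)\ge\frac{\kappa h_0}{2b}\{F_+(t+1)-F_+(t+h_0)\}\ge c\,h_0.\tag{10}$$

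Define the slope of $\theta$ at scale $h$ by
$$u_h(t)=\frac1{h^2}\int_{t-h}^t\{\theta(x+h)-\theta(x)\}\,dx=\int\frac1h\Big(1-\frac{|t-x|}h\Big)_+d\theta(x).$$
It satisfies $\int u_h\le1$. By (9) and (10), there is $\Lambda=\Lambda(\alpha,L,b)\ge2$ such that
$$u_{h_0}\le\Lambda/2\ \text{ on }\mathbb R,\qquad u_{h_0}\ge2/\Lambda\ \text{ on }\mathcal C'.\tag{11}$$
In particular, there are at most $\Lambda/r$ core intervals.

In Steps 3–5 we prove the following statement.

*Claim.* Suppose that $0<h\le h_0$, $\lambda\le h^2$, and
$$u_h\le\Lambda\ \text{ on }\mathbb R,\qquad u_h\ge1/\Lambda\ \text{ on }\mathcal C'.\tag{12}$$
Then $\|u_{h/2}-u_h\|_\infty\le Ch^{\alpha/8}$.

**Step 3. Linearization.** By (12),
$$\theta(t+h)-\theta(t)\le2h\,u_h(t+h/2)\le2\Lambda h.\tag{13}$$
With Lemma 2(ii), this shows that $\theta$, $F_\pm$ and $D$ vary by $O(h)$ on every interval of length $2h$.

Let $h'\in\{h,h/2\}$, $w(x)=\theta(x+h')-\theta(x)$ and $x\in[t-h',t]$. Lemma 2(ii) and the Hölder condition give, uniformly in $t$ and $m$,
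$$F_+(x+m+h')-F_+(x+m)=\theta(t+m)\,q(t+m)\,w(x+m)+O(h^{1+\alpha}),$$
$$F_-(x-m)-F_-(x-m+h')=(1-\theta(t-m))\,q(t-m)\,w(x-m)+O(h^{1+\alpha}).$$
Substitution in (5) yields
$$w(x)=\frac1{D(t)}\int k(t,t+s)\,q(t+s)\,w(x+s)\,\tilde\mu(ds)+O(h^{1+\alpha}).$$
Integrating over $x$ and dividing by $h'^2$ gives $u_{h'}=Qu_{h'}+O(h^\alpha)$.

Put $u=u_h$, and let $v$ be either $u_{h/2}$ or $2u_h-u_{h/2}$. These functions have four properties.

(a) $0\le v\le2u$. This follows from the identity $u_h(t)=\frac14u_{h/2}(t-h/2)+\frac12u_{h/2}(t)+\frac14u_{h/2}(t+h/2)$.

(b) $|u-Qu|\le\varepsilon$ and $|v-Qv|\le\varepsilon$, where $\varepsilon=Ch^\alpha>0$.

(c) Both are Lipschitz with constant $C/h$. Indeed, the derivative of $u_{h'}$ is $\{\theta(t+h')-2\theta(t)+\theta(t-h')\}/h'^2$ almost everywhere.

(d) $|\int_I(v-u)|\le Ch$ for every bounded interval $I$. Indeed, $\int_Iu_{h'}$ equals the increment of $\theta$ over $I$ up to $O(h)$.

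**Step 4. An energy inequality.** Let $\chi$ be the indicator of the complement of $\mathcal C$. By (8), $Q\chi\le1/2$. Set
$$U=u+4\varepsilon\chi,\qquad\rho=v/U.$$
Then $\inf U>0$ and $0\le\rho\le2$. By (b),
$$U-QU\ge\varepsilon\ \text{ off }\mathcal C,\qquad U-QU\ge-3\varepsilon\ \text{ on }\mathcal C.$$

The function $\Gamma(t,t')=k(t,t')q(t)q(t')U(t)U(t')$ is non-negative, bounded and symmetric. It is at least $(\kappa/2)^4\Lambda^{-2}$ on $\mathcal C'\times\mathcal C'$. Expanding both sides shows that
$$\int\Gamma(t,t+s)\{\rho(t)-\rho(t+s)\}\,\tilde\mu(ds)=\big[qDU\{(v-Qv)-\rho\,(U-QU)\}\big](t).\tag{14}$$
Where $\rho>1$, the right side is non-positive off $\mathcal C$ and at most $7L\Lambda\varepsilon$ on $\mathcal C$.

For $y\ge1$, let $g=(\rho-y)_+$, and let $a(y)$ be the Lebesgue measure of $\{t\in\mathcal C:\rho(t)>y\}$. Then $0\le g\le1$, and $g$ is integrable because $v$ is. Multiply (14) by $g(t)$ and integrate. By the symmetry of $\Gamma$, the left side becomes
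$$\iint\Gamma(t,t+m)\{\rho(t+m)-\rho(t)\}\{g(t+m)-g(t)\}\,dt\,\mu(dm).$$
The product of the two differences is at least $\{g(t+m)-g(t)\}^2$. For a core interval $I=[t_0,t_0+r)$ we have $[t_0,t_0+3r)\subset\mathcal C'$. Therefore
$$\mathcal E_I:=\iint_{t,\,t+m\in[t_0,t_0+3r)}\{g(t+m)-g(t)\}^2\,dt\,\mu(dm)\le Ch^\alpha a(y).\tag{15}$$

**Step 5. Use of non-resonance.** By (S), $\mu([r,2r])\ge r/b$. Hence some margin $\ell\in[r,2r]$ satisfies
$$\int_I\{g(t+\ell)-g(t)\}^2dt\le(b/r)\,\mathcal E_I.$$
Let $G$ be the $\ell$-periodic function that equals $g$ on $[t_0,t_0+\ell)$, and let $\hat G_j$ be its Fourier coefficients.

Take $t$ in this period and $m\le r$. Either $G(t+m)=g(t+m)$, or $G(t+m)=g(t+m-\ell)$ with $t+m-\ell\in I$. In the second case, insert $g(t+m)$ and use the triangle inequality. This gives
$$\int_{(0,r]}\int_{t_0}^{t_0+\ell}\{G(t+m)-G(t)\}^2\,dt\,\mu(dm)\le C\mathcal E_I.$$
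The nonzero frequencies $2\pi|j|/\ell$ exceed $1/r$. So Parseval's identity and (N) imply
$$\sum_{j\ne0}|j|^{-\alpha/16}|\hat G_j|^2\le C\mathcal E_I.$$

On the period, $U\ge1/\Lambda$ and $\chi$ has at most one jump. By (c), the total variation of $G$ over a period is $O(1/h)$, so $|\hat G_j|\le C/(h|j|)$. Splitting the Fourier series at $|j|=h^{-4}$ and using (15),
$$\int_I(g-\hat G_0)^2\le C\{h^{-\alpha/4}\mathcal E_I+h^2\}\le C\{h^{3\alpha/4}a(y)+h^2\}.\tag{16}$$

Put $\delta=h^{\alpha/8}$, suppose that $y\ge1+\delta$, and let $N=\{t\in I:g(t)=0\}$. On $I$ we have $U=u$, so (d) gives
$$(1+\delta)\int_{I\setminus N}u\le\int_Iv\le\int_Iu+Ch.$$
Together with (12), this implies $|N|\ge c\delta$ for small $h_0$. The left side of (16) is at least $|N|\hat G_0^2$. Hence $\int_Ig^2$ is at most $C/\delta$ times the right side of (16). Sum over the core intervals and apply Chebyshev's inequality. For small $h_0$,
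$$a(y+\delta)\le C\delta^{-3}\{h^{3\alpha/4}a(y)+h^2\}\le h^{\alpha/4}a(y)+h^{3/2}.$$
Starting from $a(1+\delta)\le\Lambda$ and iterating $n=\lceil6/\alpha\rceil$ times,
$$a(1+(n+1)\delta)\le(\Lambda+n)\,h^{3/2}.\tag{17}$$

On each core interval, $\rho$ is Lipschitz with constant $C/h$. If $\rho$ exceeded $1+(n+2)\delta$ at a point of $\mathcal C$, the left side of (17) would be at least $c\delta h\ge ch^{9/8}$. This is impossible for small $h_0$. Hence $v-u\le C\delta$ on $\mathcal C$.

The two choices of $v$ show that $e=u_{h/2}-u_h$ satisfies $|e|\le C\delta$ on $\mathcal C$. The function $e$ is bounded, and (b) and (8) give, everywhere,
$$|e|\le Q|e|+2\varepsilon\le8L^2C\delta+\tfrac12\|e\|_\infty+2\varepsilon.$$
Thus $\|e\|_\infty=O(\delta)$, which proves the Claim.

**Step 6. Induction over scales.** Take $h_0$ so small that, with the constant of the Claim,
$$C\sum_{i\ge0}(2^{-i}h_0)^{\alpha/8}\le1/\Lambda.$$
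By (11), the Claim and induction, (12) holds for every $h=2^{-i}h_0$ with $h\ge\sqrt\lambda$. So does (13). If $\lambda>0$, the smallest such $h$ is at most $2\sqrt\lambda$. If $\lambda=0$, such $h$ can be arbitrarily small. Covering the interval between $t$ and $t'$ by intervals of length $h$ proves (7).

**Step 7. Conclusion.** A minimizer is $0$-stationary. By (7) its link is Lipschitz, and Lemma 2(i) gives $Z=\theta(T)$. Since $Z$ has no atoms, neither has $T$. Lemma 1 gives $\Delta_0=0$. This proves (i).

For (ii), let $\lambda=(J(f)-\inf J)^{1/2}$, so that $\lambda\le\Delta_l(f)^{1/2}$. The case $\lambda=0$ is covered by (i). If $\lambda>h_0^2$, the bound holds with $C=h_0^{-2}$.

Otherwise we use the variational principle of Ekeland (1974). It states that if a continuous function on a complete metric space is within $\lambda^2$ of its finite infimum at some point, then within distance $\lambda$ there is a point $\tilde f$ that minimizes the function plus $\lambda$ times the distance to $\tilde f$. Applied to $J$ on $f+L^1(P_X)$, it gives a $\lambda$-stationary $\tilde f$ with $E|\tilde T-T|\le\lambda$, where $\tilde T=\tilde f(X)$.

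Let $\theta$ be the link of $\tilde f$. By Lemma 2(i) and (7),
$$|Z-\theta(T)|\le C\{\sqrt\lambda+\min(1,|T-\tilde T|)\}.$$
Hence $E(Z-\theta(T))^2\le C\lambda$, and Lemma 1 proves (ii). □

### Proof of Theorem 4

In each case we fix $b$ and take $r$ from Theorem 3. We then verify (N) with a constant $c_0$ that does not depend on the number of margins. This determines $h_0$, and (S) holds once there are enough margins.

(a) Counting the points of each arithmetic progression in an interval gives (S) with $b=2d$ whenever $n\ge2/h_0$.

Let $\|\cdot\|$ denote the distance to the nearest integer, and put $\beta_k=2^{-k/d}$. The numbers $1=\beta_0,\beta_1,\dots,\beta_{d-1}$ form a basis of a real number field of degree $d$. For such a basis, a theorem of Perron (1921) states that
$$\max_{1\le k<d}\|N\beta_k\|\ge cN^{-1/(d-1)}\qquad\text{for all integers }N\ge1;$$
see also Schmidt (1980, Chapter II). If $N$ is an integer nearest to a real $x>1/2$, then $\|N\beta_k\|\le\|x\beta_k\|+\|x\|$. So $\max_{0\le k<d}\|x\beta_k\|\ge cx^{-1/(d-1)}$ for all $x>1/2$.

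Take $x=\xi/(2\pi n)$ with $\xi\ge1/r$. If $x\le1/2$, then $n\|x\beta_0\|=\xi/(2\pi)$. In either case,
$$n\max_k\|x\beta_k\|\ge c\,\xi^{-1/(d-1)}.\tag{18}$$

For every real $y$ and integer $M\ge1$,
$$\sum_{i=1}^M(1-\cos2\pi iy)\ge cM\min(1,M\|y\|)^2.$$
For $M\|y\|\ge1$ this follows by summing the geometric series. Otherwise it follows from $1-\cos2\pi z\ge8\|z\|^2$, applied to the terms with $i\|y\|\le1/2$.

Use this inequality with $M=\lfloor rn\rfloor$, $n\ge1/r$ and $y=x\beta_k$, where $k$ attains the maximum in (18). The integral in (N) is then at least $c_0\xi^{-2/(d-1)}$, with $c_0$ depending only on $d$ and $r$. Since $2/(d-1)\le\alpha/16$, (N) holds.

(b) For fixed $h_0\le r$, the Dvoretzky–Kiefer–Wolfowitz inequality shows that, except with probability exponentially small in $K$, every interval has $\mu$-mass within $h_0/b$ of its probability. This gives (S). On that event at least $2aK$ margins lie in $(0,r]$, where $a=r/(2b)$.

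Fix $\xi\ge1/r$ and $0<y\le1/(3b)$. A single margin satisfies both $m\le r$ and $\operatorname{dist}(\xi m,2\pi\mathbb Z)\le2y$ with probability at most
$$\frac b2\Big(\frac{\xi r}{2\pi}+2\Big)\frac{4y}\xi\le3by.$$
So the probability that at least $aK$ margins do so is at most $2^K(3by)^{aK}$.

Choose $y_0$ with $(3by_0)^a=1/4$, and put $y_i=y_02^{-i\alpha/32}$. The block $[2^i/r,2^{i+1}/r]$ has a $y_i$-net with at most $C4^i$ points. If $aK\alpha\ge96$, the probability above, with $y=y_i$, is at most $2^{-K}8^{-i}$ at each net point. The union over all net points and all $i\ge0$ has probability at most $C2^{-K}$.

Outside these exceptional events, for every $\xi$ in block $i$, at least $aK$ margins in $(0,r]$ satisfy $\operatorname{dist}(\xi m,2\pi\mathbb Z)\ge y_i$. The integral in (N) is then at least
$$ay_i^2/5\ge(ay_0^2/5)\,\xi^{-\alpha/16}.$$
The constant $c_0=ay_0^2/5$ depends on neither $K$ nor $h_0$. Small values of $K$ are covered by enlarging $C'$. □

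### Proof of Theorem 2(ii)

We find at most $2^K$ scores that support one another, assign conditional probabilities that put them in equilibrium, and then spread each probability over a short interval.

**The scores.** Let $m_*$ be a median of $\mu$. At least one of the following cases holds.

- (A) $\mu([2m_*/3,m_*])\ge1/4$. Let $\mathcal M$ be the set of margins in this interval, and let $W=(-2m_*/3,2m_*/3)$.
- (B) $\mu((0,2m_*/3))\ge1/4$. Let $\mathcal M$ be the set of margins in this interval, and let $W=(-m_*/2,m_*/2)$.

In both cases $|W|-m\ge|W|/4$ for $m\in\mathcal M$.

Give each edge of the cube $\{0,1\}^{\mathcal M}$ in direction $m$ the weight $\mu(\{m\})$. Map a vertex $e$ to $y+\sum_me_mm$, and keep the vertices that land in $W$. Integrated over $y\in\mathbb R$, the number of kept vertices is $2^{|\mathcal M|}|W|$, and the weight of the edges between them is at least $2^{|\mathcal M|}|W|/32$.

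So for some $y$, a nonempty set of kept vertices has edge weight at least $1/32$ of its size. In a minimal such set, every vertex has weighted degree at least $1/32$. Let $\mathcal T\subset W$ be its image, and put $N=|\mathcal T|\le2^K$. Call $t,t'\in\mathcal T$ *adjacent* if $|t-t'|\in\mathcal M$. Then
$$\deg(t):=\sum_{t'\text{ adjacent to }t}\mu(\{|t-t'|\})\ge1/32\qquad\text{for all }t\in\mathcal T.$$
In case (A), adjacent points have strictly opposite signs, and we let $t_0$ be the least positive point of $\mathcal T$. In case (B), let $t_0$ be any point of $\mathcal T$.

**The equilibrium.** Put $\sigma(s)=\mu((s,\infty))+\frac12\mu(\{s\})$. For $a\in[0,1]^{\mathcal T}$ with $a_{t_0}=1/2$, define
$$A_t=\frac1N\sum_{t'}(1-a_{t'})\sigma(t-t'),\qquad B_t=\frac1N\sum_{t'}a_{t'}\sigma(t'-t).$$
We have $1/N\le A_t+B_t\le1$. Brouwer's fixed point theorem gives a vector $a$ with $a_t=B_t/(A_t+B_t)$ for all $t\ne t_0$. The sum $\sum_t\{a_tA_t-(1-a_t)B_t\}$ vanishes identically, so the equation holds at $t_0$ too. Since $\sigma$ is non-increasing, $a_t$ is non-decreasing in $t$.

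In case (A), adjacent points $t>t'$ therefore satisfy $a_t\ge1/2\ge a_{t'}$. For $t>0$, the adjacent points alone give $1-a_t\ge A_t\ge1/(128N)$. Likewise $a_t\ge1/(128N)$ for $t<0$.

In case (B), $\sigma(t-t')\ge1/2$ for all $t,t'\in\mathcal T$. Hence $A_{t_0}=B_{t_0}\ge1/4$, and the averages of $a$ and of $1-a$ are both at least $1/4$. It follows that $A_t,B_t\ge1/8$, and so $a_t\in[1/8,7/8]$ for all $t$.

**The distribution.** Let $X=(T,V)$, where $T$ is uniform on $\mathcal T$ and $V$ is independent of $T$ with density $1-|v|$ on $[-1,1]$. Put
$$\eta(t,v)=a_t+\omega v,\qquad\omega=10^{-5}/N.$$
Then $\eta$ is bounded away from $0$ and $1$. For $x=(t,v)$ and $x'=(t',v')$ with $t>t'$ adjacent, $\eta(x)(1-\eta(x'))\ge1/81$.

We show that $f_0(t,v)=t$ is a minimizer by exhibiting a subgradient. Define
$$\zeta(x)=N\omega v\,(A_t+B_t)/\deg(t),$$
$$\varphi(x,x')=\eta(x)(1-\eta(x'))\,\sigma(t-t')+I(t-t'\in\mathcal M)\,\mu(\{t-t'\})\{\zeta(x')-\zeta(x)\}.$$
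The subdifferential $\partial l(s)$ is the closed interval with center $-\sigma(s)$ and length $\mu(\{s\})$. Since $|\zeta|\le32\cdot10^{-5}$, the number $-\varphi(x,x')/\{\eta(x)(1-\eta(x'))\}$ lies in $\partial l(t-t')$. It lies in the interior when $t-t'\in\mathcal M$.

The function $\zeta$ has mean zero given $T$. So for every $x$,
$$E\varphi(x,X')-E\varphi(X',x)=\eta(x)A_t-(1-\eta(x))B_t-\zeta(x)\deg(t)/N=0.$$
Any $f$ of finite risk is integrable, because $\eta$ is bounded away from $0$ and $1$. Writing $g=f-f_0$, we obtain
$$J(f)-J(f_0)\ge-E[\varphi(X,X')\{g(X)-g(X')\}]=0.$$
Thus $f_0$ is a minimizer.

Since the subgradients are interior for adjacent pairs, equality forces $g(x)=g(x')$ for almost all such pairs. Every $t$ has an adjacent point, so every minimizer $f^*$ is almost surely constant on each set $\{t\}\times[-1,1]$. By (1),
$$\Delta_0(f^*)\ge\frac\omega N\,E|V-V'|\ge\frac\omega{3N}\ge10^{-6}\,4^{-K}.$$

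Finally, Lemma 2(i) applied to $f_0$ shows that $(a_t-\omega,a_t+\omega)\subset[\theta(t-),\theta(t)]$. These open intervals are therefore disjoint. So $p$ consists of disjoint triangles of height $10^5$ and half-width $\omega$. Its $\alpha$-Hölder constant is at most $10^5\omega^{-\alpha}\le10^{10}\,2^{\alpha K}$, and we may take $L_0=10^{10}$. □
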